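# Worst-case $N$-body systems in three dimensions: Coulomb matrices of lattice points encode general linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $N$-body matrix of the kernel $1/r$ in three dimensions, with zero diagonal, has a HODLR3D representation of polylogarithmic rank and can be applied in almost linear time. This article shows that, in the worst case, this kernel offers no advantage for inversion. We encode linear systems in the positions of particles which lie on the integer lattice, one in each cell of a uniform octree, with cells of constant size. For polynomially conditioned problems and inverse-polynomial accuracy, solving these $N$-body systems has the same complexity exponent as solving arbitrary HODLR3D systems of rank $N^{o(1)}$. The same holds for log-determinants and for selected entries of the inverse. An almost linear $N$-body solver would solve polynomially conditioned systems of order $n$ in time $n^{2+o(1)}$ if they are dense, and in time $n^{3/2+o(1)}$ if they have boundedly many nonzeros per row and column. The proof rests on nearly matching upper and lower bounds for Coulomb screening in a finite, non-periodic medium. The results are reductions, not unconditional lower bounds, and the matrices constructed are indefinite.

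## 1 Introduction

The $N$-body matrix of particles $x_1,\dots,x_N\in\mathbb R^3$ is

$$K_{ij}=\frac1{|x_i-x_j|}\quad(i\ne j),\qquad K_{ii}=0. \tag{1}$$

The fast multipole method [2] and hierarchical matrices [3] apply $K$ in almost linear time, that is, in time $N^{1+o(1)}$. For quasi-uniform particles, Kandappan, Gujjula and Ambikasaran [1] showed that the blocks of vertex-sharing boxes also have polylogarithmic rank, and they built the HODLR3D format on this fact. They close by proposing to use these ranks in a fast direct solver for $Kq=f$.

Solvers of this kind include the inverse fast multipole method [4, 5] and strong recursive skeletonization [6, 7]; see the survey [8]. Their cost estimates assume that the fill-in remains compressible. Rigorous results on inverses are available for elliptic and definite problems [9, 10, 11], and the main obstacle is usually taken to be an oscillatory kernel [8, Remark 1.1]. The kernel in (1) does not oscillate. It is therefore natural to expect an almost linear solver, at least for evenly spread particles.

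We show that such a solver would be a breakthrough for general linear algebra. The closest earlier results that we know are those of Kyng and Zhang [12] and Augenstein [13]. The former reduce general linear systems to several classes of sparse systems, including truss stiffness matrices. The latter encodes sparse systems in Maxwell's equations, and derives conditional restrictions on solver exponents with the same factor $2/3$ that appears below. Hardness results for kernel matrices, such as [14], concern dimensions that grow with $N$. The difficulty with (1) is that it has no coefficients, frequency or sparsity pattern to design, and every particle interacts with every other one.

The article makes three contributions.

- We prove two-sided exponential bounds for the screened Coulomb interaction in a non-periodic medium of eight-particle clusters.
- Using only three fixed clusters, we realize the inverse of a given matrix as a submatrix of $K^{-1}$, up to a scalar and an inverse-polynomial error.
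- We deduce that, among polynomially conditioned problems, Coulomb matrices are as hard as any hierarchical matrices of rank $N^{o(1)}$ on a uniform octree.

The physical mechanisms are classical. Screening by many small conductors is studied in [17], and the reduction of weakly coupled wells to an interaction matrix in [18]. Wiring a network into a cube goes back to [19]. The estimates that we need are proved below.

### 1.1 Main Result

**Definition 1.** Let $h$ be a positive integer. An *$h$-lattice distribution* is a set of $N=8^k$ points of $\mathbb Z^3$ with exactly one point inside each of the $N$ cubes of side $h$ that tile $[0,2^kh]^3$.

Such a set is quasi-uniform in the sense of [1]. Its points are also separated by at least $1/h$ times the cell size.

**Definition 2.** A *layout of side $m$ and load $b$* for a square matrix $A$ assigns to each index $v$ a nonempty face-connected set $\mathcal C_v$ of cells of an $m\times m\times m$ grid. Each cell lies in at most $b$ of the sets, and $\mathcal C_u\cap\mathcal C_v\neq\emptyset$ whenever $A_{uv}\ne0$.

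Section 5 gives layouts for hierarchical, dense and sparse matrices, after auxiliary unknowns are added. Norms are spectral unless marked otherwise.

> **Theorem 1 (Universality of the Coulomb matrix in 3D).** There is an absolute constant $h$ with the following property. Let $A$ be an invertible symmetric integer matrix, given with a layout of side $m$ and load $b$. Let $\Gamma\ge\max\{2,\,bm,\,\|A\|,\,\|A^{-1}\|\}$. In time $(bm)^3(\log\Gamma)^{O(1)}$ one can compute two $h$-lattice distributions of
> $$N=O\big((bm\log\Gamma)^3\big)$$
> particles each, a list $\mathcal I$ of particles, and numbers $\theta\in[\Gamma^{-O(1)},1]$ and $\gamma$. The $N$-body matrices $K$ and $K'$ of the two distributions have condition numbers $\Gamma^{O(1)}$, and
> $$\big\|\theta\,K^{-1}(\mathcal I,\mathcal I)-A^{-1}\big\|\le\frac1\Gamma,\qquad \left|\log\frac{|\det K|}{|\det K'|}-\gamma-\log|\det A|\right|\le\frac1\Gamma .$$

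We consider three tasks of a direct solver:

- **(S)** solve one linear system;
- **(D)** compute the logarithm of the modulus of the determinant;
- **(E)** compute a prescribed list of entries of the inverse, no longer than the list of numbers that specifies the matrix.

Time is measured in bit operations. For a problem of size $N$, the inputs are fixed-point numbers of $O(\log N)$ bits and the condition number is $N^{O(1)}$. The permitted error is $N^{-c}$, normwise relative for (S) and (E) and absolute for (D). A time bound must hold for every fixed choice of these constants.

> **Theorem 2 (Consequences for direct solvers).** Suppose that one of the tasks (S), (D), (E) can be performed in time $N^{\alpha+o(1)}$, with $\alpha\ge1$, for the polynomially conditioned $N$-body matrices of $h$-lattice distributions. Then the same task can be performed for polynomially conditioned matrices of the following kinds:
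>
> 1. HODLR3D matrices and strongly admissible $\mathcal H$-matrices of order $N$ and rank $N^{o(1)}$ on a uniform octree, in time $N^{\alpha+o(1)}$;
> 2. dense matrices of order $n$, in time $n^{2\alpha+o(1)}$;
> 3. matrices of order $n$ with $O(1)$ nonzeros per row and column, in time $n^{3\alpha/2+o(1)}$;
> 4. operators $Y\mapsto\sum_{k}A_kYB_k$ on $n\times n$ matrices, with $O(1)$ terms, in time $n^{3\alpha+o(1)}$.
>
> Conversely, statement 1 for either format implies the hypothesis.

For (E), the value $\alpha=1$ would give the whole inverse of a dense matrix in time $n^{2+o(1)}$. For (S), any $\alpha<4/3$ would give a subquadratic solver for general sparse systems, where the best bound known to us is Kelner's $n^{2+o(1)}$ [15]. For comparison, nested dissection in three dimensions uses $N^{2\omega/3+o(1)}$ arithmetic operations [16], where $\omega$ is the exponent of matrix multiplication. This exponent equals $4/3$ if $\omega=2$.

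### 1.2 Outline of the article

Section 2 introduces the three clusters and an averaging kernel. Section 3 proves the screening estimates. Section 4 uses them to encode a matrix in the particle positions and proves Theorem 1. Section 5 proves Theorem 2.

## 2 Preliminaries

We fix, in this order, a large number $\ell\ge1000$, a small rational number $\rho\le1/10$, and a rational number $t\in[1/5,1/4]$. In estimates involving $\rho$, the constants in $O(\cdot)$ depend only on $\ell$. The constants in $\lesssim$ and $O_*(\cdot)$ may depend on all three numbers. No constant depends on the configuration of particles. We write $\mathbf 1$ for the vector of ones.

We use block elimination repeatedly. If $S=M_{11}-M_{12}M_{22}^{-1}M_{21}$, then $\det M=\det M_{22}\det S$ and

$$M^{-1}=\begin{bmatrix}I\\-M_{22}^{-1}M_{21}\end{bmatrix}S^{-1}\begin{bmatrix}I&-M_{12}M_{22}^{-1}\end{bmatrix}+\begin{bmatrix}0&0\\0&M_{22}^{-1}\end{bmatrix}. \tag{2}$$

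### 2.1 The three clusters

Let $\Sigma=\{\sigma\in\{\pm1\}^3:\sigma_1\sigma_2\sigma_3=1\}$ and $C_t=\Sigma\cup(-t\Sigma)$. The set $C_t$ consists of two concentric tetrahedra and has one point in each octant. The set $C_1$ is a cube.

We call the points of $\mathbb Z^3$ *sites*. A site $z$ will carry one of the following clusters.

| Cluster | Particles |
|---|---|
| small cube | $z+\rho\,C_1$ |
| large cube | $z+1.001\rho\,C_1$ |
| resonator | $z+\rho\,C_t$ |

Suppose that every site of $\{1,\dots,M\}^3$ carries a cluster, where $M$ is a power of two. Then each of the surrounding cells of side $1/2$ contains exactly one particle. Since $\rho$ and $t$ are rational, scaling by a fixed integer $2h$ and translating gives an $h$-lattice distribution. This only multiplies $K$ by a constant, so we work in the unscaled units.

**Lemma 1.** Let $F_t$ be the $N$-body matrix of $C_t$.

(a) $F_1$ is invertible, and $F_1\mathbf 1=\lambda_0\mathbf 1$ with $\lambda_0>0$.

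(b) For $t\in[1/5,1/4]$, the matrix $F_t$ has one eigenvalue above $5.4$, one in $[-0.17,0.09]$, and six below $-0.2$. The second eigenvalue is positive at $t=1/5$ and negative at $t=1/4$. It has a unit eigenvector $w_t$ with $\mathbf 1^Tw_t>0.7$, whose entries on $\Sigma$ exceed $0.43$.

*Proof.* Put $a_0=8^{-1/2}$, $a_1=(\sqrt3(1+t))^{-1}$ and $a_2=(3-2t+3t^2)^{-1/2}$. Split the vectors on each tetrahedron into constants and vectors of mean zero. Then $F_t$ splits into one copy of $F^+$ and three copies of $F^-$, where

$$F^+=\begin{bmatrix}3a_0&a_1+3a_2\\a_1+3a_2&3a_0/t\end{bmatrix},\qquad F^-=\begin{bmatrix}-a_0&a_1-a_2\\a_1-a_2&-a_0/t\end{bmatrix}.$$

For $t=1$ the eigenvalues are, to two decimals, $2.85$, $-0.73$, $-0.14$ and $-0.56$. The first belongs to $\mathbf 1$. This proves (a).

On $[1/5,1/4]$ we have $a_1\in[0.461,0.482]$ and $a_2\in[0.606,0.610]$. The eigenvalues of $F^-$ are therefore at most $-a_0+0.149<-0.2$.

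Also $a_1+3a_2\in[2.27,2.32]$, so the larger eigenvalue of $F^+$ exceeds $5.4$. The determinant $9/(8t)-(a_1+3a_2)^2$ lies in $[-0.89,0.48]$ and has the stated signs at the endpoints. This locates the smaller eigenvalue $\lambda$. Its eigenvector is $(1,-c)$ with $c=(3a_0-\lambda)/(a_1+3a_2)\in[0.4,0.55]$. Normalizing gives the bounds on $w_t$. ∎

Let $\phi(x)=1/\max\{|x|,1/2\}$. This is the potential of the uniform unit charge $\chi$ on the sphere of radius $1/2$. It equals $1/r$ between different clusters and $2$ within a cluster. Hence any union of clusters has the $N$-body matrix

$$K=[\phi(p-p')]_{p,p'}+B, \tag{3}$$

where $B$ is block diagonal. The cluster $z+sC_t$ contributes the block $s^{-1}F_t-2\cdot\mathbf 1\mathbf 1^T$. If $z$ carries a cube $z+\rho_zC_1$, Lemma 1(a) shows that its block $B_z$ satisfies

$$B_z^{-1}=O(\rho),\qquad B_z^{-1}\mathbf 1=\frac{\rho_z}{\lambda_0}(1+O(\rho))\,\mathbf 1. \tag{4}$$

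### 2.2 An averaging kernel

Let $P$ be the probability density on $\mathbb R^3$ proportional to $e^{-|x|/\ell}(1+|x|/\ell)^{-4}$. Put

$$J=\phi-P*\phi,\qquad \bar J=\int J .$$

Gradients of Lipschitz functions are understood almost everywhere.

**Lemma 2.** (a) We have $0<J\le2$ and $|\nabla P|\le5P/\ell$. The ratios $J/P$, $P/J$ and $|\nabla J|/P$ are $O(1)$, and

$$\sum_{z\in\mathbb Z^3}P(x-z)P(z-y)=O(P(x-y)). \tag{5}$$

(b) If $\ell$ is large enough, there is $R_0$ such that the following holds for every $x$. For all $Z\subseteq\mathbb Z^3$ we have $\sum_{z\in Z}J(x-z)\le1.001\bar J$. If $Z$ contains all but at most one of the sites within distance $R_0$ of $x$, then this sum is at least $0.997\bar J$.

*Proof.* The function $J$ is the potential of the radial charge $\chi-P*\chi$. Let $T(r)$ be the mass of $P*\chi$ outside radius $r$. By Newton's theorem,

$$J'(r)=-\frac{T(r)}{r^2}\quad(r>\tfrac12),\qquad J'(r)=\frac{1-T(r)}{r^2}\quad(r<\tfrac12).$$

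Moreover $J(\infty)=0$, $J(0)>0$ and $J\le\phi$. The number $T(r)$ lies between the masses of $P$ outside the radii $r\pm\frac12$. It is therefore comparable to $(1+r)^2P(r)$, with constants depending on $\ell$. Integration gives the bounds on $J$ in (a), and the bound on $\nabla P$ is immediate.

For (5), apply the triangle inequality to the exponentials. One of $|x-z|$ and $|z-y|$ is at least $|x-y|/2$, and the algebraic factor of the other is summable.

For (b), use absolute constants $c,C>0$. We have $T(r)\le Ce^{-r/\ell}$ for all $r$, and $T(r)\ge c$ for $r\le2\ell$. After adjusting the constants,

$$\bar J\ge c\ell^2,\qquad |\nabla J(x)|\le C(1+|x|)^{-2}e^{-|x|/\ell}.$$

Comparing each term with the integral over a unit cube gives $|\sum_{z\in\mathbb Z^3}J(x-z)-\bar J|\le C\ell$. Choose $\ell$ so that $C\ell$ and $2$ are both at most $0.001\bar J$. Then choose $R_0$ so that the sites farther than $R_0$ from $x$ contribute at most $0.001\bar J$. ∎

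## 3 Screening of the Coulomb interaction in 3D

A *background* is a finite nonempty set $Z$ of sites, each carrying a small or a large cube. Let $X$ be its set of particles and $K_Z$ its $N$-body matrix. A point $x$ is *shielded* if all but at most one of the sites within distance $R_0$ of $x$ belong to $Z$.

Write $\phi_x=(\phi(x-p))_{p\in X}$, $J_x=(J(x-p))_{p\in X}$ and $J_X=[J(p-p')]_{p,p'\in X}$.

### 3.1 A maximum principle

The matrix $K_Z$ is indefinite. Nevertheless, its potentials satisfy an integral equation with a positive kernel.

Give matrices on $X$ the norm $\max_{p,p'}|M_{pp'}|/P(p-p')$. By (5), this norm is submultiplicative up to a factor $O(1)$. In it, $B^{-1}=O(\rho)$ and $J_X=O(1)$. For small $\rho$, a Neumann series therefore gives

$$E:=(B+J_X)^{-1}=B^{-1}+O(\rho^2). \tag{6}$$

Define

$$Q(x,x')=P(x-x')-\sum_{p,p'}J(x-p)E_{pp'}P(p'-x'),$$

$$s_y(x)=J(x-y)-J_x^TEJ_y,\qquad k(x)=1-\int Q(x,x')\,dx'=J_x^TE\mathbf 1 .$$

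We also write $Q$ for the integral operator, and we put $\bar k=8\rho\bar J/\lambda_0$.

**Lemma 3.** For small $\rho$ and every background, the following hold.

(a) $Q(x,x')=(1+O(\rho))P(x-x')>0$ and $|\nabla_xQ|\le6Q/\ell$. The function $s_y$ is positive and within a factor $O(1)$ of $P(\cdot-y)$, and $|\nabla s_y|=O(s_y)$.

(b) $0<k\le1.005\bar k$ everywhere, and $k\ge0.995\bar k$ at shielded points. Also $|J_x^TEf|=O(k(x))\|f\|_\infty$.

(c) If $K_Zq+c\phi_y=f$, then $u(x)=c\phi(x-y)+\phi_x^Tq$ satisfies

$$u(x)-Qu(x)=c\,s_y(x)+J_x^TEf. \tag{7}$$

(d) Let $v$ be continuous, with $Qv$ defined and $\liminf_{|x|\to\infty}v\ge0$. Suppose that $v-Qv\ge0$ on a set $\Omega$ and that $v\ge0$ outside $\Omega$. Then $v\ge0$ everywhere.

*Proof.* (a) By (5) and (6), the terms containing $E$ and their gradients in $x$ are $O(\rho)$ times $P(x-x')$ or $P(x-y)$, respectively. Now apply Lemma 2(a).

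(b) By (4) and (6), the entries of $E\mathbf 1$ at the site $z$ are $(\rho_z/\lambda_0)(1+O(\rho))$. Since $\log J$ is Lipschitz,

$$k(x)=(1+O(\rho))\sum_{z\in Z}\frac{8\rho_z}{\lambda_0}J(x-z).$$

Lemma 2(b) gives the bounds on $k$. The last claim follows from $\|Ef\|_\infty=O(\rho)\|f\|_\infty$.

(c) By (3), the hypothesis reads $u|_X+Bq=f$. By the definition of $J$,

$$u(x)-(P*u)(x)=cJ(x-y)+J_x^Tq .$$

Restricting this identity to $X$ gives $q=E(f-cJ_y-(P*u)|_X)$. Substituting back gives (7).

(d) Otherwise $v$ has a negative global minimum at some $x_0\in\Omega$. Then

$$v(x_0)\ge Qv(x_0)\ge(1-k(x_0))v(x_0)>v(x_0),$$

which is impossible. ∎

### 3.2 Decay of the screened interaction

**Lemma 4.** For small $\rho$, the matrix $K_Z$ is invertible and $\|K_Z^{-1}\|\le1$. The *screened interaction*

$$g_Z(x,y)=\phi(x-y)-\phi_x^TK_Z^{-1}\phi_y$$

is symmetric, with $0<g_Z\le2$ and $|\nabla_x\log g_Z|=O(1)$. For a particle $p$ at the site $z$, the induced charges $q(y)=-K_Z^{-1}\phi_y$ satisfy

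$$q_p(y)=-\frac{\rho_z}{\lambda_0}(1+O(\rho))\,g_Z(z,y). \tag{8}$$

*Proof.* Let $K_Zq=f$ and take $c=0$ in (7). Since $1-Q1=k$, parts (b) and (d) of Lemma 3, applied to $C\|f\|_\infty\pm u$, give $|u|=O(\|f\|_\infty)$. Thus

$$\|q\|_\infty=\|B^{-1}(f-u|_X)\|_\infty=O(\rho)\|f\|_\infty .$$

This proves invertibility and, by symmetry, the bound on the spectral norm.

The function $u=g_Z(\cdot,y)$ tends to zero at infinity and satisfies $u=Qu+s_y$. Hence $u\ge0$, and then $u\ge s_y>0$. Differentiation gives

$$|\nabla u|\le\frac6\ell\,Qu+O(s_y)=O(u). \tag{9}$$

So $u=(1+O(\rho))u(z)$ on the cluster at $z$. Now (8) follows from $q=-B^{-1}u|_X$ and (4). All induced charges are negative, so $u\le\phi(\cdot-y)\le2$. ∎

Define $\mu>0$ by

$$\frac{\mu^2}2\int x_1^2P(x)\,dx=\bar k .$$

Thus $\mu$ is of order $\sqrt\rho$.

**Lemma 5.** For small $\rho$, the following hold uniformly over all backgrounds.

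(a) $g_Z(x,y)\gtrsim e^{-1.01\mu|x-y|}$.

(b) If the open ball of radius $r$ about $x_0$ is shielded and $|x_0-y|\ge r$, then $g_Z(x_0,y)\lesssim e^{-0.99\mu r}$.

(c) There is a constant $r_0$ such that $|\nabla_x\log g_Z(x,y)|\le0.01$ whenever $|x-y|\ge r_0$.

*Proof.* We may assume $2\mu\le1/(2\ell)$. Let $v>0$, with $\log v$ Lipschitz with constant $2\mu$. By Lemma 3(a),

$$\int\big(Q(x,x')-P(x-x')\big)\big(v(x')-v(x)\big)\,dx'=O(\rho\mu)\,v(x).$$

Hence, for small $\rho$,

$$\big|(v-Qv)-(v-P*v+kv)\big|\le0.001\,\bar k\,v. \tag{10}$$

Let $\Lambda(\nu)=\int e^{\nu x_1}P(x)\,dx$. For $0\le\nu\le2\mu$ we have $\Lambda(\nu)=1+(\nu/\mu)^2\bar k+O(\rho^2)$.

(a) Take $\nu=1.01\mu$ and $v(x)=e^{-\nu|x-y|}$. By dominated convergence, $(P*v)/v$ tends to $\Lambda(\nu)\ge1+1.02\bar k$ as $|x-y|\to\infty$. By (10) and Lemma 3(b), $v-Qv\le0$ outside a ball of constant radius about $y$. Inside that ball, $v-Qv\le1\lesssim s_y$. Now apply Lemma 3(d) to $g_Z(\cdot,y)-cv$, with a small constant $c>0$.

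(b) Take $\nu=0.995\mu$ and

$$v(x)=\frac{\sinh(\nu|x-x_0|)}{\nu|x-x_0|}.$$

This is the average of $e^{\nu\xi\cdot(x-x_0)}$ over unit vectors $\xi$. Hence $\log v$ is $\nu$-Lipschitz and $P*v=\Lambda(\nu)v\le(1+0.991\bar k)v$. By (10), $v-Qv\ge0.003\bar kv$ in the shielded ball.

Let $v_r$ be the value of $v$ at distance $r$ from $x_0$. Then

$$s_y(x)\lesssim e^{-\nu|x-y|}\le \frac{v(x)}{v(y)}\le \frac{v(x)}{v_r} .$$

Outside the ball we have $v/v_r\ge1$ and $g_Z\le2$. So Lemma 3(d) applies to $Cv/v_r-g_Z(\cdot,y)$ for a large constant $C$. It gives $g_Z(x_0,y)\le C/v_r\lesssim e^{-0.99\mu r}$.

(c) By (a), the ratio $s_y(x)/g_Z(x,y)$ tends to zero uniformly as $|x-y|\to\infty$. Use (9) and $6/\ell<0.01$. ∎

**Corollary 1.** (a) If the background $Z'$ is obtained from $Z$ by deleting clusters, then

$$g_{Z'}(x,y)-g_Z(x,y)=\sum_{z\in Z\setminus Z'}\frac{8\rho_z}{\lambda_0}(1+O(\rho))\,g_{Z'}(x,z)\,g_Z(z,y).$$

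(b) In a background $Z$ with at least two sites, replacing the small cube at $z$ by a large cube decreases $g_Z(x,y)$ by

$$\frac{0.008\rho}{\lambda_0}(1+O(\rho))\,g_Z(x,z)\,g_Z(z,y).$$

*Proof.* Regard the charges induced on the deleted particles as external sources for $Z'$. By linearity and the invertibility of $K_{Z'}$,

$$g_Z(x,y)=g_{Z'}(x,y)+\sum_{p\text{ deleted}}q_p(y)\,g_{Z'}(x,p).$$

Lemma 4 now gives (a).

For (b), let $Z'$ be the background with the cluster at $z$ deleted. Setting $x=z$ in (a) shows that $g_Z(z,y)=(1+O(\rho))g_{Z'}(z,y)$, for either size of the cube. Apply (a) to both sizes and subtract. ∎

## 4 Encoding a matrix in the particle positions

Resonators will be placed a distance $R$ apart in a background. By Lemma 5, nearest neighbours then interact far more strongly than all other pairs. The sizes of nearby cubes will set the energy of each resonator.

Throughout this section, $R$ is a large integer and $\zeta=e^{-\mu R}$.

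### 4.1 Tuning one resonator

Let $y_j=(j,j,j)$, and fix an integer $j_0\ge r_0$. A *pattern* $\beta$ is a string of bits $\beta_j$ for $j_0\le j\le R/3$. The background $Z(\beta)$ consists of the sites with $0<|z|<0.8R$. It has a large cube at $y_j$ when $\beta_j=1$, and small cubes elsewhere.

Write $g_\beta=g_{Z(\beta)}$. The ball of radius $0.8R-R_0$ about the origin is shielded, so Lemma 5 gives

$$e^{-1.01\sqrt3\mu j}\lesssim g_\beta(0,y_j)\lesssim e^{-0.99\sqrt3\mu j}. \tag{11}$$

Put a resonator at the origin and eliminate the background. By (3), the Schur complement is

$$S(\beta)=\rho^{-1}F_t+[g_\beta(p,p')-2]_{p,p'\in\rho C_t}=\rho^{-1}(F_t+O(\rho)).$$

Let $\lambda(\beta)$ be its second largest eigenvalue. By Lemma 1(b), for small $\rho$ this eigenvalue is separated from the others by at least $1$, and it has a unit eigenvector $w(\beta)=w_t+O(\rho)$. The other seven eigenvalues have modulus at least $1$. These statements are uniform in $t\in[1/5,1/4]$.

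**Lemma 6.** For small $\rho$ there is a rational $t\in[1/5,1/4]$ such that the following holds for all large $R$. There is a pattern $\beta_*$, with all bits $j>R/5$ equal to zero, such that every number $a$ with $|a|\le\zeta^{0.75}$ admits a pattern $\beta$ with

$$\beta_j=(\beta_*)_j\quad(j\le R/5),\qquad|\lambda(\beta)-a|\lesssim\zeta^{1.14}.$$

Both patterns can be computed in time $R^{O(1)}$. Moreover,

$$|g_\beta(x,y)-g_{\beta_*}(x,y)|\lesssim\zeta^{0.68}\qquad(|x|,|y|\le1/4). \tag{12}$$

*Proof.* We start from the zero pattern and decide the bits in increasing order.

**The effect of one bit.** Let $d_j$ be the decrease in $\lambda$ caused by setting bit $j$ in the current pattern $\beta$. By Corollary 1(b) and Lemma 4, this changes $S(\beta)$ by

$$-\frac{0.008\rho}{\lambda_0}\,g_\beta(0,y_j)^2\,(\mathbf 1\mathbf 1^T+O(\rho)).$$

Along the segment between the two matrices, the eigenvector remains $w_t+O(\rho)$. Integrating the derivative of the eigenvalue gives

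$$d_j=\frac{0.008\rho}{\lambda_0}(\mathbf 1^Tw_t)^2(1+O(\rho))\,g_\beta(0,y_j)^2>0. \tag{13}$$

By Lemma 5(c), the ratio $g_\beta(0,y_{j+1})/g_\beta(0,y_j)$ lies between $e^{-0.02}$ and $e^{0.02}$. By Corollary 1(b) and $g_\beta\le2$, setting bit $j$ changes $g_\beta(0,y_{j+1})$ by a factor $1+O(\rho)$. Whichever decision is made, therefore,

$$d_{j+1}\ge0.95\,d_j. \tag{14}$$

This is the last smallness condition on $\rho$.

**The choice of $t$.** By (11) and (13), $d_{j_0}\ge c_*$ for a constant $c_*>0$ independent of $t$ and $R$.

For the zero pattern, $g_\beta$ decreases as $R$ grows, by Corollary 1(a). It is uniformly Lipschitz by Lemma 4. Hence, as $R\to\infty$, the eigenvalue $\lambda(0)$ converges to a continuous function $\lambda_\infty(t)$. The number $\rho\lambda_\infty(t)$ is within $O(\rho)$ of the second eigenvalue of $F_t$, so it changes sign on $[1/5,1/4]$.

Fix a rational $t$ with $0<\lambda_\infty(t)<c_*$. For all large $R$ we then have $1\lesssim\lambda(0)\le d_{j_0}$.

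**The choice of the bits.** Use the target $0$ while $j\le R/5$, and the target $a$ afterwards. Let the *residual* be the current eigenvalue minus the target. Set bit $j$ if the residual is at least $4d_j$, and leave it zero if the residual is at most $3d_j$. Either decision is allowed in between. The first phase does not involve $a$, and it defines $\beta_*$.

We claim that the residual lies in $(0,10d_j]$ at the start of step $j$. This holds for $j=j_0$. After step $j$, the residual is at most $9d_j\le9.5d_{j+1}$, by (14). It is either unchanged or at least $2d_j$, so it stays positive.

It remains to check the change of target. For $j\le R/5+1$, equations (11) and (13) give $d_j\gtrsim\zeta^{0.7}$. So at the end of the first phase, both the residual and the next $d_j$ are $\gtrsim\zeta^{0.7}$. Since $|a|\le\zeta^{0.75}$, the claim survives for large $R$.

For the last bit, $d_j\lesssim\zeta^{1.98/\sqrt3}\le\zeta^{1.14}$. This is the required accuracy.

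Each step needs $O(R)$ bits of an eigenvalue of $S(\beta)$. The systems involved have order $O(R^3)$ and inverses of norm at most $1$, so the cost is $R^{O(1)}$. Finally, (12) follows by summing Corollary 1(b) over the bits $j>R/5$, using (11) and Lemma 4. ∎

### 4.2 An array of resonators

A *grid operator of side $L$* is a matrix $H=\mathrm{Adj}+V$. Here $\mathrm{Adj}$ is the adjacency matrix of the grid graph $\{1,\dots,L\}^3$, and $V$ is real and diagonal.

**Lemma 7.** Let $H$ be an invertible grid operator of side $L$, and let $\Gamma\ge\max\{2,L,\|V\|,\|H^{-1}\|\}$. Suppose that the entries of $V$ are rationals of $O(\log\Gamma)$ bits. Then the conclusions of Theorem 1 hold with $H$ in place of $A$ and $L$ in place of $bm$.

*Proof.* Let $R=\lceil C_0\log\Gamma\rceil$. Let $M$ be the least power of two with $M\ge(L+5)R$, and let $N=8M^3$. By taking the constant $C_0$ large, we make $R$ as large as required, and make $N^3\Gamma^3\zeta^{0.01}$ smaller than any required constant.

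**The coupling constant.** Let $\beta_*$ be given by Lemma 6, and put $w=w(\beta_*)$. For a coordinate vector $e$, let $Z_e$ be the background on the sites of $Z(\beta_*)\cup(Z(\beta_*)+Re)$. It has large cubes at $y_j$ and $Re+y_j$ when $(\beta_*)_j=1$, and small cubes elsewhere. Define

$$G_e=[g_{Z_e}(p,Re+p')]_{p,p'\in\rho C_t},\qquad\tau=w^TG_ew .$$

Permutations of the coordinates preserve $C_t$ and $Z(\beta_*)$. They fix $w$, since its eigenvalue is simple and $\mathbf 1^Tw>0$. Hence $\tau$ is the same for the three directions.

By Lemma 4, $G_e=g_{Z_e}(0,Re)(\mathbf 1\mathbf 1^T+O(\rho))$. Lemma 5 then gives

$$\zeta^{1.01}\lesssim\tau\lesssim\zeta^{0.79},\qquad\|G_e\|\lesssim\tau . \tag{15}$$

**The particles.** For each $i\in\{1,\dots,L\}^3$, put a resonator at $z_i=R(i+(2,2,2))$. By (15), $|\tau V_i|\le\zeta^{0.75}$. Lemma 6 therefore gives a pattern $\beta^i$ with

$$\lambda(\beta^i)=\tau V_i+O_*(\zeta^{1.14}). \tag{16}$$

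Put a large cube at $z_i+y_j$ when $\beta^i_j=1$. Put small cubes at all remaining sites of $\{1,\dots,M\}^3$. This defines $K$. To define $K'$, replace each resonator by a small cube.

Let $Z$ be the background common to $K$ and $K'$. All points within distance $2R$ of a resonator are shielded in $Z$. We also have

$$|z_i+y_j-z_{i'}|\ge\sqrt{2/3}\,R>0.81R\qquad(i'\ne i,\ j\le R/3). \tag{17}$$

Indeed, the points of $R\mathbb Z^3$ off the line $\mathbb R(1,1,1)$ are at least $\sqrt{2/3}\,R$ from that line. The nonzero points on it are at least $2R/\sqrt3$ from $y_j$.

**Eliminating the background.** Let $S$ be the Schur complement of $K_Z$ in $K$. It is the sum of the resonator blocks of $B$ and the matrix of $g_Z$ on the resonator particles. There are three kinds of $8\times8$ blocks.

**Case (i): $i=i'$.** By (17), the background $z_i+Z(\beta^i)$ is obtained from $Z$ by deleting clusters at distance at least $0.8R$ from $z_i$. By Lemma 5(b), both factors $g$ in Corollary 1(a) are $\lesssim\zeta^{0.79}$. Thus

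$$S_{ii}=S(\beta^i)+O_*(N\zeta^{1.58}).$$

**Case (ii): $i'=i+e$.** First reset all bits with $j>R/5$ to zero, at every resonator, one bit at a time. By (17), each site involved is at least $\sqrt3R/5$ from one of $z_i,z_{i'}$ and at least $\sqrt{2/3}\,R$ from the other. Since $0.99(\sqrt3/5+\sqrt{2/3})>1.14$, Corollary 1(b) and Lemma 5(b) bound each change by $O_*(\zeta^{1.14})$.

Next delete the clusters at distance at least $0.8R$ from both resonators, as in Case (i). What remains is $z_i+Z_e$. Thus

$$S_{ii'}=G_e+O_*(N\zeta^{1.14}).$$

The case $i'=i-e$ follows by transposition.

**Case (iii): all other pairs.** Here $|z_i-z_{i'}|\ge\sqrt2R$, so Lemma 5(b) gives $S_{ii'}=O_*(\zeta^{1.4})$.

**Eliminating the nonresonant modes.** At resonator $i$, pass to an orthonormal eigenbasis of $S(\beta^i)$. List the vectors $w(\beta^i)$ first. By (12), $w(\beta^i)=w+O_*(\zeta^{0.68})$. Let $D$ be the diagonal matrix of the other seven eigenvalues of $S(\beta_*)$. The three cases, with (15) and (16), give the following estimates in norm:

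$$S=\begin{bmatrix}\tau H+O_*(N^2\zeta^{1.14})&O_*(\tau)\\ O_*(\tau)&I\otimes D+O_*(\zeta^{0.68})\end{bmatrix}.$$

Since $\|D^{-1}\|\le1$, eliminating the second block leaves $\tau(H+\Delta)$ with $\|\Delta\|\lesssim N^2\zeta^{0.13}$. By (2),

$$\tau S^{-1}=\begin{bmatrix}H^{-1}&0\\0&0\end{bmatrix}+O_*(\Gamma^2N^2\zeta^{0.13}). \tag{18}$$

Let $\mathcal I$ list the particles $z_i+\rho(1,1,1)$. Let $w_\circ>0.4$ be the corresponding entry of $w$, and put $\theta=\tau/w_\circ^2$. The matrix $S^{-1}$ is the restriction of $K^{-1}$ to the resonators. Hence (18) gives $\|\theta K^{-1}(\mathcal I,\mathcal I)-H^{-1}\|\le1/(2\Gamma)$.

We also have $\|K\|,\|K'\|\lesssim N$ and $\|S^{-1}\|\lesssim\Gamma/\tau$. Lemma 4 applies to $K_Z$ and to $K'$. With (2), this shows that both condition numbers are $\Gamma^{O(1)}$.

**The determinant.** The same eliminations give

$$\log|\det K|=\log|\det K_Z|+L^3\log|\tau\det D|+\log|\det H|+O_*(\Gamma N^3\zeta^{0.13}).$$

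Let $D'=\rho^{-1}F_1+[g_{\beta_*}(p,p')-2]_{p,p'\in\rho C_1}$. Its inverse is $O(\rho)$. By Lemma 5(b), the argument of Case (i), and (12), the Schur complement of $K_Z$ in $K'$ is $I\otimes D'+O_*(N^2\zeta^{0.68})$. Hence

$$\log|\det K'|=\log|\det K_Z|+L^3\log|\det D'|+O_*(N^3\zeta^{0.68}).$$

Subtract, and take $\gamma=L^3\log|\tau\det D/\det D'|$.

It suffices to compute $\tau$, $\theta$ and $\gamma$ to $O(R)$ bits. The total time is $L^3R^{O(1)}$. ∎

### 4.3 From a layout to a grid operator

**Lemma 8.** Under the hypotheses of Theorem 1, one can compute, in time $(bm)^3(\log\Gamma)^{O(1)}$, a grid operator $H$ of side $14bm-1$, a list $\mathcal I_1$ and a number $\gamma_1$ such that

$$\|H^{-1}(\mathcal I_1,\mathcal I_1)-A^{-1}\|\le\frac1{2\Gamma},\qquad\big|\log|\det H|-\gamma_1-\log|\det A|\big|\le\frac1{2\Gamma}.$$

The entries of $V$ are rationals of $O(\log\Gamma)$ bits, and $\|V\|,\|H^{-1}\|\le\Gamma^{O(1)}$.

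*Proof.* **Wiring.** We first find disjoint connected sets $\mathcal T_v$ in the grid graph of side $7bm$, with an edge between $\mathcal T_u$ and $\mathcal T_v$ whenever $\mathcal C_u$ and $\mathcal C_v$ meet.

Replace each cell by a copy of $\{1,\dots,7b\}^3$. In this copy, *star* $s$ is the union of the three axis-parallel lines through $(s,s,s)$. Different stars are disjoint. Stars with the same number in adjacent cells are joined by an edge.

For $s<s'$, the segment $\{(s',s,r):s\le r\le s'\}$ joins star $s$ to star $s'$. These segments are pairwise disjoint. Their interior points have three distinct coordinates, so they lie on no star. Attach these interior points to star $s$. Any two stars of a cell are now joined by an edge.

Divide the star numbers into seven groups of size $b$. In every cell of $\mathcal C_v$, give $v$ one star from the first group. Label the other six groups by a direction and a parity. A pair of adjacent cells uses the group given by its direction and the parity of its lower coordinate, so no cell uses a group twice. Whenever $\mathcal C_v$ contains both cells, give $v$ the same number from that group in both. The union $\mathcal T_v$ of the stars of $v$ has the required properties.

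Choose a spanning tree of $\mathcal T_v$ with root $r_v$. For $x\in\mathcal T_v$, let $\varepsilon_x$ be $(-1)$ raised to the depth of $x$. For each pair $u\ne v$ with $A_{uv}\ne0$, choose one edge between $\mathcal T_u$ and $\mathcal T_v$ and call it a *bond*.

**The diagonal.** Refine the grid by inserting midpoints, which gives side $14bm-1$. Call a vertex *active* if it lies in some $\mathcal T_v$, or is the midpoint of a tree edge or a bond. For a bond $e=xy$ with $x\in\mathcal T_u$ and $y\in\mathcal T_v$, and for the roots, set

$$V_e=-\frac{\varepsilon_x\varepsilon_y}{A_{uv}},\qquad V_{r_v}=A_{vv}+\sum_{\text{bonds }e\text{ at }\mathcal T_v}\frac1{V_e}.$$

Set $V=0$ at the other active vertices. The active principal submatrix $H_0$ has the quadratic form

$$\sum_{e=xy}\big(2\eta_e(\xi_x+\xi_y)+V_e\eta_e^2\big)+\sum_vV_{r_v}\xi_{r_v}^2,$$

where $e$ runs over tree edges and bonds.

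Eliminate all variables except the roots. Eliminating a bond contributes $-(\xi_x+\xi_y)^2/V_e$. The block that remains to be eliminated has the form $\left[\begin{smallmatrix}G&U^T\\U&0\end{smallmatrix}\right]$. Here $\|G\|=O(\Gamma)$, and $U$ is the unsigned incidence matrix of the trees without the root columns. In order of depth, $U$ is unit triangular, and $U^{-1}$ has entries $0,\pm1$. This block therefore has determinant $\pm1$ and an inverse of norm $\Gamma^{O(1)}$.

Stationarity in the tree variables $\eta_e$ forces $\xi_x=\varepsilon_x\xi_{r_v}$ on $\mathcal T_v$. Substitution shows that the Schur complement on the roots is exactly $A$. Let $\mathcal I_1$ list the roots. By (2),

$$H_0^{-1}(\mathcal I_1,\mathcal I_1)=A^{-1},\qquad\|H_0^{-1}\|\le\Gamma^{O(1)},\qquad|\det H_0|=|\det A|\prod_{\text{bonds}}|V_e|.$$

Finally, set $V=W$ at the $n_0$ inactive vertices. Since $\|\mathrm{Adj}\|\le6$, eliminating them changes $H_0$ by $O(1/W)$. Their block has log-determinant $n_0\log W+O(n_0/W)$. Take $W=\lceil\Gamma^{C}\rceil$ with $C$ large, and $\gamma_1=n_0\log W+\sum_{\text{bonds}}\log|V_e|$. ∎

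*Proof of Theorem 1.* Apply Lemma 8. Then apply Lemma 7, with a sufficiently large fixed power of $\Gamma$ in place of $\Gamma$. Rescale to the integer lattice as in Section 2.1. This divides $\theta$ by $2h$ and leaves the ratio of the determinants unchanged. ∎

**Remark 1.** The zero diagonal in (1) is not essential. Suppose that $K_{ii}$ is a fixed rational multiple of the reciprocal of the cell size. This adds a bounded multiple of the identity to $B$. Equation (4), the estimate $\rho S(\beta)=F_t+O(\rho)$ and the symmetries all persist. Both theorems therefore remain true, with constants, including $h$, that depend on that multiple.

## 5 Consequences for direct solvers

*Proof of Theorem 2.* Consider a polynomially conditioned matrix $A$ with a layout of side $m$ and load $m^{o(1)}$. If it is not symmetric, replace it by $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$. This doubles the load and squares the modulus of the determinant, and the new inverse contains $A^{-1}$. Scaling and rounding then give an integer matrix, with any required inverse-polynomial error.

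Apply Theorem 1, with $\Gamma$ a large power of $m$, so that $N=m^{3+o(1)}$. For (S), place the right-hand side on $\mathcal I$, solve with $K$, and return $\theta q(\mathcal I)$. For (D), use $K$ and $K'$. For (E), read off entries of $\theta K^{-1}$, in batches of $N$. Each task takes time $m^{3\alpha+o(1)}$, provided that at most $m^{3+o(1)}$ entries are requested.

By (2), the same bound holds for a Schur complement of such a matrix, if the eliminated block has determinant $\pm1$ and a polynomially bounded inverse. We exhibit each class in this form.

**Case (i): hierarchical matrices.** Let $m=N^{1/3}$, with one index per cell. In either format, every block joins two boxes on one level whose parents coincide or touch. The block is given as a product of two factors with $r=N^{o(1)}$ columns. Dense leaf blocks are a special case.

Collect the factors, so that $A=U_1U_2^T$. As in the extended sparsification of [4], $A$ is then the Schur complement of $-I$ in

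$$\begin{bmatrix}0&U_1\\U_2^T&-I\end{bmatrix}.$$

Assign to each original index its own cell. Assign to each auxiliary index of a block the union of the parent of its row box and the boxes touching that parent. A cell lies in $O(r)$ such sets per level. The load is therefore $O(r\log N)$, which proves statement 1.

Conversely, multipole expansions approximate $K$ to any inverse-polynomial accuracy by a strongly admissible matrix of polylogarithmic rank, in almost linear time [2]. A vertex-sharing block splits into $O(\log N)$ well-separated blocks and one leaf block. So the same holds in the HODLR3D format, as in [1]. This proves the converse.

**Line matrices.** For the remaining cases, regard a vector as an $m\times m$ array. Call a matrix a *line matrix* if it acts on each row of the array separately, or on each column separately.

Suppose that $A$ is a sum of $O(1)$ products of $O(1)$ line matrices. Introduce one auxiliary array for each partial product. Then $A$ is a Schur complement of a block matrix whose blocks are line matrices. The eliminated part is block triangular, with $O(1)$ diagonal blocks equal to $-I$.

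To position $(i,j)$ of each array, assign the cells

$$\{(i,j,*)\}\cup\{(i,*,j)\}\cup\{(*,j,i)\},$$

where $*$ runs from $1$ to $m$. This set is connected. The sets of $(i,j)$ and $(i,j')$ share the cell $(i,j',j)$, and those of $(i,j)$ and $(i',j)$ share $(i',j,i)$. Each array contributes at most $3$ to the load. Hence the task for $A$ takes time $m^{3\alpha+o(1)}$.

**Case (ii): dense matrices.** Pad $A$ with an identity block so that $n=m^{3/2}$, with $m$ a perfect square. Split $A$ into blocks $A_{ss'}$ of order $m$, where $1\le s,s'\le\sqrt m$. Label the rows of the array by pairs $(s,s')$, and store block $s$ of the input in row $(s,1)$.

The product with $A$ now takes three steps. Copy row $(s',1)$ to every row $(s,s')$. Multiply row $(s,s')$ by $A_{ss'}$. Sum over $s'$ into row $(s,1)$, and set the other rows to zero. Each step is a line matrix. Adding the projection onto the unused rows gives $A\oplus I$. Since $m^3=n^2$, statement 2 follows.

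**Case (iii): sparse matrices.** Pad so that $n=m^2$. A greedy colouring of the nonzeros writes $A$ as a sum of $O(1)$ products of a diagonal matrix and a permutation.

Every permutation of the array is a product of three line permutations, by the following standard argument. Join the source row of each item to its target row. This gives an $m$-regular bipartite multigraph, whose edges can be properly coloured with $m$ colours in time $m^{2+o(1)}$ [20]. Move each item within its row to the column given by its colour. Then move it within that column to its target row, and within that row to its target. Since $m^3=n^{3/2}$, statement 3 follows.

**Case (iv): matrix equations.** The maps $Y\mapsto A_kY$ and $Y\mapsto YB_k$ are line matrices with $m=n$. This proves statement 4. ∎

## 6 Conclusions

The low ranks of well-separated and vertex-sharing interactions make the Coulomb matrix cheap to apply. We have shown that its inverse can nevertheless carry a general linear system. This happens for lattice points, with one particle per cell and a polynomial condition number. Among polynomially conditioned problems, a direct solver for this one kernel thus has the same worst-case exponent as a solver for all HODLR3D matrices of rank $N^{o(1)}$. An exponent below $4/3$, in any format, would give a subquadratic solver for general polynomially conditioned sparse systems.

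The constants in the construction are very large, and the hard distributions are specially arranged. The theorems do not cover the exact uniform grid, random particles, or positive definite kernel matrices, and they are consistent with the good performance reported for existing solvers. They show that, short of a breakthrough for general linear systems, a guarantee of almost linear cost needs a hypothesis beyond the kernel, the even spread of the particles, and polynomial conditioning.

## References

1. V. A. Kandappan, V. Gujjula, S. Ambikasaran. HODLR3D: Hierarchical matrices for $N$-body problems in three dimensions. arXiv:2307.16303 (2023).
2. L. Greengard, V. Rokhlin. A new version of the fast multipole method for the Laplace equation in three dimensions. *Acta Numerica* 6, 229–269 (1997).
3. W. Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. *Computing* 62, 89–108 (1999).
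4. S. Ambikasaran, E. Darve. The inverse fast multipole method. arXiv:1407.1572 (2014).
5. V. Gujjula, S. Ambikasaran. Algebraic inverse fast multipole method. arXiv:2301.12704 (2023).
6. V. Minden, K. L. Ho, A. Damle, L. Ying. A recursive skeletonization factorization based on strong admissibility. arXiv:1609.08130 (2016).
7. T. Liang, C. Chen, J. Demmel, Y. Liu. Scaling H2 factorization to billion-unknown three-dimensional problems. arXiv:2610.30131 (2026).
8. P.-G. Martinsson, M. O'Neil. Fast direct solvers. arXiv:2511.07773 (2025).
9. M. Bebendorf, W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 1–28 (2003).
10. N. Angleitner, M. Faustmann, J. M. Melenk. $\mathcal H$-inverses for RBF interpolation. arXiv:2109.05763 (2021).
11. F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 688–730 (2021).
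12. R. Kyng, P. Zhang. Hardness results for structured linear systems. *Proc. FOCS* (2017).
13. Y. Augenstein. Maxwell's equations are universal for sparse linear algebra. arXiv:2610.38913 (2026).
14. J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. *Proc. FOCS* (2020).
15. J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101 (2026).
16. R. J. Lipton, D. J. Rose, R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16, 346–358 (1979).
17. J. Rauch, M. Taylor. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* 18, 27–59 (1975).
18. B. Helffer, J. Sjöstrand. Multiple wells in the semi-classical limit I. *Comm. Partial Differential Equations* 9, 337–408 (1984).
19. A. N. Kolmogorov, Ya. M. Barzdin. On the realization of networks in three-dimensional space. *Problemy Kibernetiki* 19, 261–268 (1967).
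20. R. Cole, K. Ost, S. Schirra. Edge-coloring bipartite multigraphs in $O(E\log D)$ time. *Combinatorica* 21, 5–12 (2001).
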